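# How Much Can Tuned Network Feedback Improve Heterogeneous RAT Selection?

Claude

*Autonomous unpublished manuscript*

***Abstract*— An operator can steer radio access technology (RAT) selection by reporting biased throughputs to its users. We ask how much efficiency a given amount of bias can buy. We consider static networks of cellular and WiFi base stations in which physical rates differ by a factor of at most K, reports are within a factor Γ of the truth, and users take the reports as their payoffs. The loss of an equilibrium is measured by the α-fair mean of the users' true average throughputs. A feedback rule is local if all base stations of one technology apply the same function to the rates of their own users. For 0 ≤ α ≤ 2, we determine the smallest worst-case loss over correlated equilibria that a local rule can achieve, up to factors depending only on α. It is K for α < 1, K/(1 + ln min{K, Γ}) for α = 1, and max{K^{1/α}, K/Γ^{α−1}} for 1 < α ≤ 2. A power-law bias attains these orders. The value α = 2 is a sharp threshold. For α > 2 and fixed K and Γ, every local rule has worst-case loss Θ(M^{1/2−1/α}) on networks with M base stations, although power-law feedback keeps the loss of all Nash equilibria bounded. For the Hannan set, the threshold is α = 1.**

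***Index Terms*— RAT selection, network feedback, correlated equilibrium, α-fairness, price of anarchy.**

## I. Introduction

A mobile device can often reach several base stations (BSs) that use different technologies. When each device learns on its own which BS to use, regret-based algorithms drive the joint play to the set of correlated equilibria (CE) [2]. This set may contain poor outcomes, and the convergence theorems do not say which part of it will be approached.

Nguyen, Nguyen and White [1] proposed a simple way for the operator to intervene. A BS reports a throughput to each of its users, inflating it for users with high physical (PHY) rates and deflating it for users with low ones [1, eq. (13)]. In their simulations, a larger bias raises total throughput and lowers fairness.

The bias also has a cost, since a user who follows distorted reports may miss a better BS. This raises the question studied here. *If the reports must stay within a factor Γ of the truth, how efficient can the operator make the whole set of correlated equilibria?* Users value long-run average throughput, which is convex in the load. A rare overload therefore costs a user little, however severe it is, and this makes the answer for CE differ from the answer for Nash equilibria (NE).

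We work with static networks, noise-free reports, and users who take the reports as payoffs. The paper makes three contributions.

1) *An Order-Optimal Feedback Rule:* We weight each report by a power of the user's PHY rate. For α-fair objectives with α ≤ 2, this bounds the loss of every CE independently of the network size, in any mixture of cellular and WiFi BSs. For NE the bound holds for every α (Theorem 1).

2) *Matching Lower Bounds:* No local rule of the same distortion improves these bounds by more than a factor depending on α (Theorems 2 and 3). The terms that involve Γ apply even to the best CE, and even to an operator who knows the whole network.

3) *A Threshold at the Harmonic Mean:* For α > 2 and any local rule of bounded distortion, the worst CE has a loss that grows as a power of the number of BSs. We find the exact exponent, and also the exponent for the Hannan set when α > 1 (Theorem 4).

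Section II reviews earlier work and Section III sets up the game. Section IV presents the feedback rule, Section V compares it with all other rules, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

### A. Efficiency of Equilibria in RAT Selection and Load Balancing

The two throughput classes used here come from [3], [4], which study convergence to pure NE and the distance of these equilibria from Pareto optimality. Equilibria under several selection costs are compared in [5]. The geometric mean of costs in selfish load balancing is studied in [6].

Many price-of-anarchy bounds extend unchanged from pure NE to the Hannan set by the smoothness argument of Roughgarden [7]. Theorems 1 and 4 show that no such extension is possible here when α > 2.

The closest earlier separation is due to Blum *et al.* [8]. They show that no-regret play on identical links can have a makespan of square-root order, using a crowd that rotates among the links. The rotation leaves each player's average payoff within a constant factor of optimal. We borrow the rotating crowd and add a second population, which turns it into a permanent loss for fixed users.

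### B. Using Modified Payoffs to Improve Equilibria

The mechanism BCOORD of Caragiannis [9] multiplies a machine's load by a power of the job's relative processing time, and bounds the maximum completion time at pure NE. Our WiFi weight has this form. The last step of our upper bound follows the norm arguments of [9], [10]. Our analysis adds correlated play with reciprocal payoffs, a second class of BS, and a limit on the distortion.

Bounded tolls [11] and approximate equilibria [12], [13] pose related questions for congestion games with additive latencies. Tree-shaped instances are standard in load balancing [14]. Ours are built so that every approximate CE is inefficient. To our knowledge, the trade-off between feedback distortion and α-fair loss has not been determined before, and the threshold at α = 2 is new.

## III. Game Model

### A. Throughput Model

There are $N$ users and $M$ BSs. User $a$ chooses a BS $s_a$ from a nonempty set $\mathcal S_a$. A user with only one choice is called *captive*. PHY rates are normalised so that $R_a^k\in[1/K,1]$, and we call $p_{ak}=1/R_a^k\in[1,K]$ the *airtime* of $a$ at $k$. Let $n_k$ be the number of users on BS $k$.

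As in [1], [3], a user on a *Class-1* (proportional-fair, cellular) BS receives $1/(p_{ak}n_k)$. A user on a *Class-2* (throughput-fair, WiFi) BS receives $1/\sum_{b:s_b=k}p_{bk}$. With $k=s_a$, both cases have the form

$$U_a(s)=\frac1{\xi_{ak}W_k},\qquad W_k=\sum_{b:s_b=k}\eta_{bk}, \tag{1}$$

where $(\xi_{ak},\eta_{ak})$ is $(p_{ak},1)$ in Class 1 and $(1,p_{ak})$ in Class 2. We call $W_k$ the *load* of $k$.

### B. Feedback Model

*Feedback* is a family of positive functions $\hat U_a(s)$, which the users take as payoffs. It has *distortion at most* $\Gamma\ge1$ if

$$U_a(s)/\Gamma\le\hat U_a(s)\le U_a(s)\quad\text{for all }a,s. \tag{2}$$

A *rule* specifies feedback for every network with rates in $[1/K,1]$. It is *local* if a report depends only on the class of the serving BS, the user's rate there, and the multiset of rates of that BS's users.

The rule [1, eq. (13)] multiplies throughput by $1-\gamma$, $1$ or $1+\gamma$. Suppose its parameters are common within each class. After division by $1+\gamma$, which changes no equilibrium, it is local with $\Gamma=(1+\gamma)/(1-\gamma)$.

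### C. Equilibria and Their Loss

*Definition 1:* A distribution $z$ on action profiles is a CE if, for every $a$ and all $j,k\in\mathcal S_a$,

$$\mathbf E_z\big[\mathbb 1_{\{s_a=j\}}\big(\hat U_a(k,s_{-a})-\hat U_a(s)\big)\big]\le0. \tag{3}$$

An NE is a CE that is a product distribution. The *Hannan set* consists of the distributions that satisfy (3) summed over $j$.

By (2), every CE satisfies

$$\mathbf E_z\big[\mathbb 1_{\{s_a=j\}}U_a(k,s_{-a})\big]\le\Gamma\,\mathbf E_z\big[\mathbb 1_{\{s_a=j\}}U_a(s)\big]. \tag{4}$$

Thus Γ bounds the factor by which a user could improve its true throughput.

Let $x_a(z)=\mathbf E_zU_a$. For $\alpha\ge0$, the α-fair objective [15], in units of throughput, is

$$F_\alpha(x)=\Big(\frac1N\sum_a x_a^{1-\alpha}\Big)^{1/(1-\alpha)},$$

with the geometric mean at $\alpha=1$. The cases $\alpha=0$ and $\alpha=2$ are the arithmetic and harmonic means.

A *schedule* consists of time shares $t_{ak}\ge0$, for $k\in\mathcal S_a$, with $\sum_at_{ak}\le1$ and $\sum_kt_{ak}\le1$. It gives user $a$ the throughput $\sum_kt_{ak}/p_{ak}$.

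*Definition 2:* Let $x^*$ maximise $F_\alpha$ over all schedules. The *loss* of $z$ is $L_\alpha(z)=F_\alpha(x^*)/F_\alpha(x(z))$.

Every $z$ yields the schedule $t_{ak}=\mathbf E_z[\mathbb 1_{\{s_a=k\}}\eta_{ak}/W_k]$, so $L_\alpha\ge1$. Our upper bounds hold against this ideal scheduler. Our lower bounds hold even against a single fixed association under (1).

### D. Example

Take two users and two WiFi BSs. Each user has rate 1 at its own BS and rate $1/K$ at the other. Under truthful feedback, the association that puts both users on their slow links is an NE, because a move would give $1/(K+1)$. Its loss is $K$.

Dividing the reports on slow links by any $\Gamma>1+1/K$ removes this equilibrium. One might hope that a small bias always helps this much. Theorem 2 shows that it does not.

## IV. Power-Law Feedback

### A. The Rule

BS $k$ reports $\hat U_a=U_a/w_{ak}$, where

$$w_{ak}=\begin{cases}(K/p_{ak})^{\theta_1}&\text{in Class 1},\\ p_{ak}^{\theta_2}&\text{in Class 2}.\end{cases} \tag{5}$$

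With $\tau=\ln\Gamma/\ln K$, and $\tau=0$ if $K=1$, the exponents are

$$(\theta_1,\theta_2)=\begin{cases}(0,0)&\alpha<1,\\ \big(0,\ \min\{\tau,\tfrac12\}\big)&\alpha=1,\\ \big(\min\{\tau,1-\tfrac1\alpha\},\ \min\{\tau,\tfrac1\alpha\}\big)&\alpha>1.\end{cases}$$

This rule is local and has distortion at most Γ. For $\alpha>1$ it favours fast users on WiFi and slow users on cellular BSs.

### B. Efficiency Properties

Define

$$\Lambda_\alpha=\begin{cases}K&0\le\alpha<1,\\[2pt] K/(1+\ln\min\{K,\Gamma\})&\alpha=1,\\[2pt] \max\big\{K^{1/\alpha},\ K^{1-1/\alpha},\ K/\Gamma^{\alpha-1},\ (K/\Gamma)^{\alpha-1}\big\}&\alpha>1.\end{cases}$$

For $1<\alpha\le2$, this equals $\max\{K^{1/\alpha},K/\Gamma^{\alpha-1}\}$.

**Theorem 1:** *Under power-law feedback, in every network, $L_\alpha(z)\le C_\alpha\Lambda_\alpha$ for every NE $z$. If $\alpha\le2$, the same holds for every CE. One may take $C_\alpha=2(\alpha+1)$ for $\alpha>1$, $C_1=6$, and $C_\alpha=2^{1+1/(1-\alpha)}$ for $\alpha<1$.*

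*Proof:* See Appendix A. ∎

Hart and Mas-Colell [2] give a procedure in which each player observes only its own realised payoffs. In any finite game, if all players use it with sufficient inertia and an exploration rate proportional to $t^{-1/5}$, the empirical distribution $\bar z_t$ converges almost surely to the CE set. Since $L_\alpha$ is continuous, we obtain the following.

**Corollary 1:** *Let $\alpha\le2$. If all users run this procedure on power-law feedback, then $\limsup_tL_\alpha(\bar z_t)\le C_\alpha\Lambda_\alpha$ almost surely.*

*Remark 1:* In Corollary 1 the users learn from the reports alone. We do not analyse the update [1, eq. (12)], which takes the minimum of two regret terms, and we do not use the convergence theorems of [1].

## V. Evaluation Against All Other Feedback Rules

Below, $c_\alpha$ denotes a positive constant that depends only on α.

### A. The Limit Imposed by Distortion

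**Theorem 2:** *For all $K,\Gamma\ge1$ and each case below, there is a network in which every distribution satisfying (4) has loss at least*

- *(a) $c_\alpha K/\Gamma^{\alpha-1}$, for $\alpha>1$, with only Class-2 BSs;*
- *(b) $c_1K/(1+\ln\Gamma)$, for $\alpha=1$, with only Class-2 BSs;*
- *(c) $c_\alpha(K/\Gamma)^{\alpha-1}$, for $\alpha>1$, with only Class-1 BSs.*

*In particular, these bounds hold for every CE of every feedback of distortion at most Γ, local or not.*

*Proof:* See Appendix B. ∎

*Remark 2:* The direction of the bias matters. Suppose all cellular BSs use [1, eq. (13)], with thresholds that inflate the fastest rate and deflate the slowest. The proof of (c) uses (4) only for moves from a slowest link to a fastest one, and for these moves (4) then holds with $1/\Gamma$ in place of Γ. The same proof gives a loss of at least $c_\alpha(K\Gamma)^{\alpha-1}$. At $\alpha=2$, the worst case of that rule thus exceeds the worst case of truthful reporting by a factor $\Omega(\Gamma)$.

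### B. The Limit Imposed by Locality

**Theorem 3:** *For every local rule, whatever its distortion, some network with two BSs has an NE whose loss is at least $c_\alpha K$ if $\alpha<1$, $c_1K/(1+\ln K)$ if $\alpha=1$, and $c_\alpha\max\{K^{1/\alpha},K^{1-1/\alpha}\}$ if $\alpha>1$.*

*Proof:* See Appendix C. ∎

Every finite game has an NE, so Theorems 1–3 combine as follows.

**Corollary 2:** *Among local rules of distortion at most Γ, the optimal worst-case loss is $\Theta(\Lambda_\alpha)$ over NE for all $\alpha\ge0$, and over CE for $0\le\alpha\le2$. The constants depend only on α.*

For the harmonic mean, the optimal loss falls in inverse proportion to Γ until $\Gamma=\sqrt K$. Further distortion gains at most a constant factor.

### C. Beyond the Harmonic Mean

**Theorem 4:** *Fix α, K and Γ, and take any local rule of distortion at most Γ. As $M\to\infty$, its worst-case loss over networks with at most $M$ BSs is*

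- *(a) $\Theta(M^{1/2-1/\alpha})$ over CE, if $\alpha>2$;*
- *(b) $\Theta(M^{1-1/\alpha})$ over the Hannan set, if $\alpha>1$.*

*The constants depend only on α, K and Γ. The lower bounds hold with all PHY rates equal. For $\alpha\le1$, truthful feedback has loss at most $C_\alpha K$ on the whole Hannan set.*

*Proof:* See Appendix D. ∎

Table I collects the results. They also give a reason to prefer conditional regrets, which lead to CE, over unconditional ones, which lead to the Hannan set (compare [1, Remark 2]). For $1<\alpha\le2$, only the first of these sets has a loss bounded independently of the network size.

**TABLE I.** Order of the optimal worst-case loss of local rules with distortion at most Γ. Entries involving $M$ are for fixed $K$ and Γ.

| Objective | NE | CE | Hannan set |
|---|---|---|---|
| $0\le\alpha<1$ | $K$ | $K$ | $K$ |
| $\alpha=1$ | $\Lambda_1$ | $\Lambda_1$ | between $\Lambda_1$ and $K$ |
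| $1<\alpha\le2$ | $\Lambda_\alpha$ | $\Lambda_\alpha$ | $M^{1-1/\alpha}$ |
| $\alpha>2$ | $\Lambda_\alpha$ | $M^{1/2-1/\alpha}$ | $M^{1-1/\alpha}$ |

## VI. Conclusion

We have determined how far local feedback of bounded distortion can improve the worst correlated equilibrium of a RAT selection game. A power-law bias is order-optimal for every fairness level up to the harmonic mean. Beyond that level, no such rule gives a guarantee that is independent of the network size.

These are worst-case results, and they do not predict performance on typical deployments. It remains open whether particular learning algorithms reach the equilibria of Theorem 4, and how the constants in that theorem depend on $K$ and Γ.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $q=\alpha-1$ when $\alpha>1$. For a distribution $z$, let $\pi_{ak}=\Pr(s_a=k)$ and $\bar W_k=\mathbf EW_k=\sum_a\pi_{ak}\eta_{ak}$. Define

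$$\ell_{ak}=\frac1{\mathbf E[1/W_k\mid s_a=k]},\qquad d_{ak}=w_{ak}\xi_{ak}\ell_{ak},\qquad D_{ak}=w_{ak}\xi_{ak}(\bar W_k+\eta_{ak}).$$

Terms involving $\ell_{ak}$ or $d_{ak}$ are omitted when $\pi_{ak}=0$. Note that

$$x_a=\sum_j\pi_{aj}w_{aj}/d_{aj}. \tag{6}$$

**Lemma 1:** *(i) For every $z$ and $q>0$, $\bar W_k^{q+1}\le\sum_a\pi_{ak}\eta_{ak}\ell_{ak}^q$.*

*(ii) Let ψ be increasing. If $z$ is an NE, or if $z$ is a CE and ψ is concave, then $\sum_j\pi_{aj}\psi(d_{aj})\le\psi(D_{ak})$ for every $k\in\mathcal S_a$.*

*Proof:* (i) We have $\sum_a\pi_{ak}\eta_{ak}/\ell_{ak}=\Pr(W_k>0)\le1$. Apply Hölder's inequality to

$$\bar W_k=\sum_a(\pi_{ak}\eta_{ak}\ell_{ak}^q)^{1/(q+1)}(\pi_{ak}\eta_{ak}/\ell_{ak})^{q/(q+1)}.$$

(ii) Let $Y=1/\hat U_a(k,s_{-a})$, so that $\mathbf EY\le D_{ak}$. By (3) and Jensen's inequality,

$$1/d_{aj}\ge\mathbf E[1/Y\mid s_a=j]\ge1/\mathbf E[Y\mid s_a=j].$$

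Hence $d_{aj}\le\mathbf E[Y\mid s_a=j]$. For an NE, the right side equals $\mathbf EY$. For a CE, apply ψ, average over $j$, and use concavity. ∎

*Case $\alpha>1$.* Lemma 1(ii) applies to $\psi(u)=u^q$, which is concave when $\alpha\le2$.

Take an optimal schedule and put $y_a=x_a^*/2$. Links with $p_{ak}>1/y_a$ carry at most $y_a$ of user $a$'s throughput. Delete them, and scale down the remaining shares so that $\sum_kt_{ak}/p_{ak}=y_a$. Then $\phi_{ak}=t_{ak}/(p_{ak}y_a)$ is a probability vector in $k$. Put

$$V=\sum_ay_a^{-q},\qquad X_k=\sum_a\pi_{ak}d_{ak}^q,\qquad X=\sum_kX_k.$$

By (6), $w_{aj}\ge1$ and convexity, $\sum_ax_a^{-q}\le X$. Lemma 1(ii) and Hölder's inequality give

$$X\le\sum_{a,k}\phi_{ak}D_{ak}^q\le\Big(\sum_{a,k}\frac{t_{ak}}{p_{ak}}D_{ak}^\alpha\Big)^{q/\alpha}V^{1/\alpha}. \tag{7}$$

At BS $k$, let $A_k$ and $A_k'$ be the maxima of $(w\xi)^\alpha/p$ and $\eta/(w\xi)^q$ over airtimes $p\in[1,K]$.

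- In Class 1, $w\xi=K^{\theta_1}p^{1-\theta_1}$ and $\alpha(1-\theta_1)\ge1$. Thus $A_k=K^q$ and $A_k'=K^{-q\theta_1}$, and their product is $\max\{K^{q/\alpha},(K/\Gamma)^q\}$.
- In Class 2, $w\xi=p^{\theta_2}$ and $\alpha\theta_2\le1$. Thus $A_k=1$ and $A_k'=K^{1-q\theta_2}=\max\{K^{1/\alpha},K/\Gamma^q\}$.

In both classes $A_kA_k'\le\Lambda$ and $w_{ak}\le\Lambda$, where $\Lambda=\Lambda_\alpha$. Lemma 1(i) gives $\bar W_k^\alpha\le A_k'X_k$. Since $D_{ak}=w_{ak}\xi_{ak}\bar W_k+w_{ak}p_{ak}$, Minkowski's inequality and the schedule constraints yield

$$\begin{aligned}\Big(\sum_{a,k}\frac{t_{ak}}{p_{ak}}D_{ak}^\alpha\Big)^{1/\alpha}&\le\Big(\sum_kA_k\bar W_k^\alpha\Big)^{1/\alpha}+\Big(\sum_{a,k}t_{ak}w_{ak}^\alpha p_{ak}^q\Big)^{1/\alpha}\\&\le(\Lambda X)^{1/\alpha}+\Lambda V^{1/\alpha}.\end{aligned}$$

The last step uses $p_{ak}\le1/y_a$ on the retained links. Write $X=(v\Lambda)^qV$. Then (7) and Young's inequality give

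$$v\le v^{q/\alpha}+1\le\frac{qv+1}{\alpha}+1,$$

so $v\le\alpha+1$. As $V=2^q\sum_a(x_a^*)^{-q}$, the loss is at most $2(\alpha+1)\Lambda$.

*Notation for the remaining cases.* From now on, $t$ is an unmodified optimal schedule. Put $\phi_{ak}=t_{ak}/(p_{ak}x_a^*)$, or $\phi_{ak}=0$ if $x_a^*=0$, and $\mu_k=\sum_a\phi_{ak}$. Then

$$x_a^*\le1,\qquad\sum_a\phi_{ak}x_a^*\le1. \tag{8}$$

*Case $\alpha=1$.* In both classes $w_{ak}=\eta_{ak}^{\theta_2}\le\min\{\eta_{ak},\sqrt K\}$, so $D_{ak}/p_{ak}\le\bar W_k+\sqrt K$. Using (6), Lemma 1(ii) with $\psi=\ln$, and concavity of the logarithm,

$$\ln L_1+\frac1N\sum_{a,j}\pi_{aj}\ln w_{aj}\le\frac1N\sum_{a,k}\phi_{ak}\ln(x_a^*D_{ak})\le\ln\Big(\frac1N\sum_k\bar W_k+\sqrt K\Big).$$

For $K=1$ this gives $L_1\le2$. Otherwise, write $\frac1N\sum_k\bar W_k=1+f(K-1)$ with $f\in[0,1]$, and let $\sigma=\theta_2\ln K$. Since $\ln\eta\ge\frac{\eta-1}{K-1}\ln K$ on $[1,K]$, the second term on the left is at least $f\sigma$. Hence

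$$L_1\le(2\sqrt K+fK)e^{-f\sigma}\le2\sqrt K+\frac K{1+\sigma}\le6\Lambda_1.$$

The last step uses $2\sigma\ge\ln\min\{K,\Gamma\}$ and $2\sqrt K\ge1+\ln K$.

*Case $\alpha<1$.* The feedback is truthful, and we only need $z$ to lie in the Hannan set. Let $\beta=1-\alpha$ and $T=\sum_a(Kx_a)^\beta$. We have $Kx_a\ge\mathbf E[1/n_{s_a}]$, and also $Kx_a\ge\mathbf E[1/(n_k+1)]$ for each $k\in\mathcal S_a$. By concavity of $u^\beta$,

$$2T\ge\sum_k\mathbf E\big[\mathbb 1_{\{n_k>0\}}n_k^\alpha+\mu_k(n_k+1)^{-\beta}\big].$$

The bracket is at least $2^{-\beta}\min\{\mu_k,\mu_k^\alpha\}$. This is clear if $n_k=0$ or $n_k\ge\mu_k$, and otherwise $n_k+1\le2\mu_k$. By (8) and Hölder's inequality, $\sum_a\phi_{ak}(x_a^*)^\beta\le\min\{\mu_k,\mu_k^\alpha\}$. Thus $\sum_a(x_a^*)^\beta\le2^{1+\beta}T$, and the loss is at most $2^{1+1/\beta}K$. ∎

## Appendix B: Proof of Theorem 2

*The Class-2 network.* Let $B=\lceil4\Gamma\rceil$ and $g=\lceil B^\alpha\rceil$. Let $\lambda=1$ if $\alpha>1$, and $\lambda=\lceil\ln B\rceil$ if $\alpha=1$. The BSs form a complete $g$-ary tree with levels $0,\dots,r$. Put

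$$\nu_j=\lceil K\rceil B^{r+1-j},\qquad b_j=g\nu_j/B.$$

The root has $\nu_0$ captives of airtime $K$. A BS $k$ at level $j\ge1$ has $\lambda b_j$ captives of airtime 1. It also has $\nu_j$ *movers*, who can use $k$ with airtime $K$ or its parent $k'$ with airtime 1. Every load is always at least $K$.

Let $z$ satisfy (4), and put $h_k=\mathbf E[1/W_k]$. For a mover $a$ of $k$,

$$\mathbf E\big[\mathbb 1_{\{s_a=k'\}}/W_k\big]\le2\,\mathbf E\big[\mathbb 1_{\{s_a=k'\}}/(W_k+K)\big]\le2\Gamma h_{k'}.$$

Summing over the movers of $k$, we also have $\sum_a\mathbb 1_{\{s_a=k\}}/W_k\le1/K$. Averaging over these movers gives $h_k\le1/(K\nu_j)+2\Gamma h_{k'}$. At the root $h_k\le1/(K\nu_0)$, so by induction

$$h_k\le\frac2{K\nu_j}\quad\text{at level }j. \tag{9}$$

We compare $z$ with the association that sends every mover to the parent. In it, a BS at level $j\ge1$ has at most $(\lambda+1)b_j$ users, all of airtime 1. The root has load at most $(K+1)b_0$.

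*(a)* Let $Q=\sum_{j=1}^rg^jb_j^\alpha$. Since $g\ge B^\alpha$, we have $Q\ge rb_0^\alpha$. For $r\ge(K+1)^\alpha$, the comparison association has $\sum_aU_a^{-q}\le(2^\alpha+1)Q$. By (9), the captives alone give

$$\sum_ax_a^{-q}\ge\sum_{j=1}^rg^jb_j(K\nu_j/2)^q=\Big(\frac{KB}{2g}\Big)^qQ.$$

The claim follows from $g\le2B^\alpha$ and $B\le5\Gamma$.

*(b)* Now $g=B$ and $b_j=\nu_j$. Each level $j\ge1$ has $\lambda\nu_0$ captives and $\nu_0$ movers in total. A mover of level $j$ has $x_a\le h_k+h_{k'}\le4/(K\nu_j)$. The ratio of comparison throughput to $x_a$ is therefore at least

- $K/(4(\lambda+1))$ for captives outside the root;
- $K/(4(\lambda+1)B)$ for movers of levels $j\ge2$;
- $1/(8B)$ for the remaining $2\nu_0$ users.

As $r\to\infty$, the geometric mean of these bounds tends to

$$\frac K{4(\lambda+1)}B^{-1/(\lambda+1)}\ge\frac K{4e(\lambda+1)}.$$

Since $\lambda+1\le2+\ln(5\Gamma)$, a large $r$ proves the claim.

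*(c)* If $K<4\Gamma$, use $L_\alpha\ge1$. Otherwise put

$$B=\lfloor K/(4\Gamma)\rfloor,\qquad g=\lfloor B^\alpha\rfloor,\qquad\nu_j=gB^{r-j},\qquad b_j=B^{r+1-j}.$$

Take a complete $g$-ary tree of Class-1 BSs with levels $0,\dots,r$. Each leaf has $\nu_r$ captives of airtime $K$. A BS $k$ at level $j<r$ has $b_j$ captives of airtime $K$, and $\nu_j$ movers of airtime 1. Each mover can also use one child of $k$, with airtime $K$. The movers are divided equally, so each child is available to $b_{j+1}$ of them.

Put $h_k=\mathbf E[1/n_k]$. For a mover of $k$ with child $k'$, (4) and $n_k\ge1$ give $\mathbf E[\mathbb 1_{\{s_a=k'\}}/n_k]\le2\Gamma h_{k'}/K$. Averaging as before,

$$h_k\le\frac1{\nu_j}+\frac{2\Gamma}K\max_{k'}h_{k'}.$$

Induction from the leaves gives $h_k\le2/\nu_j$ at level $j$. A captive at that level thus has throughput at most $2/(K\nu_j)$. With $Q=\sum_{j<r}g^jb_j^\alpha$, we get

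$$\sum_ax_a^{-q}\ge K^q\Big(\frac g{2B}\Big)^qQ.$$

For comparison, send every mover to its child. A BS at level $j<r$ then has at most $2b_j$ users, and a leaf has at most $(1+g)b_r$. Since $g\le B^\alpha$, we have $Q\ge rg^rb_r^\alpha$. For $r\ge(1+g)^\alpha$, it follows that $\sum_aU_a^{-q}\le(2^\alpha+1)K^qQ$. The claim follows from $g\ge B^\alpha/2$ and $B\ge K/(8\Gamma)$. ∎

## Appendix C: Proof of Theorem 3

Take two BSs of the same class, $n$ slow users with airtime $K$ at both, and $n'\ge n$ fast users with airtime 1 at both. Choose $n$ so that $2^n\ge Kn$. Under a local rule, independent uniform choices form an NE by symmetry. We compare it with the association that separates the two groups, which gives $1/n'$ to fast users and $1/(Kn)$ to slow users.

If $Z$ is binomial with parameters $(i,\frac12)$, then $\mathbf E[1/(1+Z)]\le2/(i+1)$. In Class 2, a slow user therefore receives at most $2/(Kn)$ in the NE, and a fast user at most $2^{-n}+4/(Kn)\le5/(Kn)$. This gives three bounds.

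- For $\alpha<1$, take $n'=n$. The loss is at least $2^{-1/(1-\alpha)}K/5$.
- For $\alpha=1$, take $n'=\lambda n$ with $\lambda=\lceil1+\ln K\rceil$. The loss is at least $K^{\lambda/(\lambda+1)}/(5\lambda)\ge K/(5e\lambda)$.
- For $\alpha>1$, take $n'=\lceil nK^{q/\alpha}\rceil$. The comparison association has $\sum_aU_a^{-q}\le2(n')^\alpha$. In the NE, the fast users contribute at least $n'(Kn/5)^q$ to $\sum_ax_a^{-q}$. The loss is at least $2^{-1/q}K^{1/\alpha}/10$.

Finally, let $\alpha>1$ and use the same $n'$ with Class-1 BSs. A slow user receives at most $2/(Kn')$ in the NE, so $\sum_ax_a^{-q}\ge n(Kn'/2)^q$. The loss is at least $4^{-1/q}K^{1-1/\alpha}/2$. ∎

## Appendix D: Proof of Theorem 4

*Upper bounds.* Let $\kappa=K\Gamma$ and $\bar n_k=\mathbf En_k$, and use $\phi$ and $\mu$ as in (8). A user on $k$ has $1/(\kappa n_k)\le\hat U_a\le1/n_k$. On the Hannan set, Jensen's inequality therefore gives

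$$1/x_a\le\kappa(\bar n_k+1)\quad\text{for all }k\in\mathcal S_a. \tag{10}$$

For $\alpha=1$, (10) and the inequality of arithmetic and geometric means give $L_1\le\frac\kappa N\sum_{a,k}t_{ak}(\bar n_k+1)\le2\kappa$. Together with the case $\alpha<1$ of Appendix A, this proves the last statement of the theorem.

Let $\alpha>1$ and $V^*=\sum_a(x_a^*)^{-q}\ge N$. By (8) and Hölder's inequality, $\mu_k^\alpha\le\sum_a\phi_{ak}(x_a^*)^{-q}$. Hence $\|\mu\|_\alpha\le\rho$, where $\rho=(V^*)^{1/\alpha}$. From (10), $\|\mu\|_1=N$ and Hölder's inequality,

$$L_\alpha^q\le\frac{\kappa^q}{V^*}\sum_k\mu_k(\bar n_k+1)^q\le(2\kappa)^q\Big[\big(\|\bar n\|_\alpha/\rho\big)^q+1\Big]. \tag{11}$$

The upper bound in (b) follows, since $\|\bar n\|_\alpha\le N=\|\mu\|_1\le M^{1-1/\alpha}\rho$.

For a CE, put $\ell_{aj}=1/\mathbf E[1/n_j\mid s_a=j]$. The proof of Lemma 1, with user counts in place of loads, gives $\bar n_k^2\le\sum_a\pi_{ak}\ell_{ak}$ and $\sum_j\pi_{aj}\ell_{aj}\le\kappa(\bar n_k+1)$. Weighting the latter by $\phi_{ak}$ and summing,

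$$\|\bar n\|_2^2\le\kappa\big(\|\mu\|_2\|\bar n\|_2+N\big),\qquad\text{so}\qquad\|\bar n\|_2\le\kappa\big(\|\mu\|_2+\sqrt N\big).$$

For $\alpha>2$ we have $\|\mu\|_2\le M^{1/2-1/\alpha}\rho$. The same bound holds for $\sqrt N$: if $N\ge M$ then $\sqrt N\le N/\sqrt M\le\|\mu\|_2$, and if $N<M$ it follows from $N^{1/\alpha}\le\rho$. Since $\|\bar n\|_\alpha\le\|\bar n\|_2$, (11) gives the upper bound in (a).

*Preparation for the lower bounds.* Use one class of BS and set all rates to 1. The report at a BS with $i$ users is then a number $u(i)\in[1/(\Gamma i),1/i]$. Let $B=\lceil4\Gamma\rceil$ and $\varepsilon=1/(2B)$. We have $u(B)\le u(2)/2$ and $(1-\varepsilon)^{B-2}>1/2$. Hence some integer $n$ with $2\le n<B$ satisfies

$$u(n+1)\le(1-\varepsilon)u(n). \tag{12}$$

The bounds on $u$ also give

$$u(i)\le u(n)/2\quad\text{for all }i\ge2\Gamma n. \tag{13}$$

Both networks below have $M_0$ BSs called *cells* and one further BS called the *hub*. The hub has $b=\lceil BM_0^{1/\alpha}\rceil$ captives. In both, the other users can be placed in the cells with at most $n+1\le B$ in each, which gives $\sum_aU_a^{-q}\le2b^\alpha$. Any distribution that always has at least $m$ users on the hub therefore satisfies

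$$L_\alpha\ge2^{-1/q}\,m/b. \tag{14}$$

*Lower bound in (a).* Take an integer $m\ge2\Gamma n$, and put $H=\lceil2\Gamma m\rceil$ and $M_0=m+2BmH$. Since $\alpha>2$, we have $b\le m$ for all large $m$. Each cell has one *resident*, who can use that cell or the hub. There are also $P=(M_0-m)(n-1)+mH$ *roamers*, who can use any cell but not the hub. Note that $mH/\varepsilon\le P\le nM_0$.

Define $z$ as follows. Choose $m$ cells uniformly at random and call them crowded. Assign the roamers uniformly at random, subject to $H$ in each crowded cell and $n-1$ in each other cell. Residents of crowded cells go to the hub, and the other residents stay in their cells. We check (3).

- A resident in its cell receives $u(n)$. Moving to the hub gives $u(m+b+1)\le u(n)$, by (13).
- A resident on the hub receives $u(m+b)\ge1/(2\Gamma m)$. Returning to its cell gives $u(H+1)\le1/(2\Gamma m)$.
- Given that a roamer is sent to cell $j$, that cell is crowded with probability $mH/P\le\varepsilon$, by symmetry. The roamer thus expects at least $(1-\varepsilon)u(n)$. Any other cell gives $u(n+1)$ or $u(H+1)$, and both are at most $(1-\varepsilon)u(n)$ by (12) and (13).

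So $z$ is a CE. Given a large $M$, take the largest $m$ with $M_0+1\le M$. Then $m=\Theta(\sqrt M/\Gamma)$ and $b=O(\Gamma M^{1/\alpha})$, and (14) gives $L_\alpha\ge c_\alpha\Gamma^{-2}M^{1/2-1/\alpha}$.

*Lower bound in (b).* Let $M_0=M-1$ and $m=\lfloor\varepsilon M_0\rfloor$, with $M$ so large that $m\ge2\Gamma n$ and $M_0\ge2/\varepsilon$. There are $nM_0+m$ roamers, who can use any cell or the hub. Assign them uniformly at random, with $n$ in each cell and $m$ on the hub.

A roamer is on the hub with probability at most $\varepsilon/n\le\varepsilon/2$, so it expects at least $(1-\varepsilon/2)u(n)$. It is in any fixed cell with probability at most $1/M_0\le\varepsilon/2$. By (12), always choosing that cell gives at most $(\varepsilon/2+1-\varepsilon)u(n)$. By (13), always choosing the hub gives at most $u(n)/2$. The distribution is therefore in the Hannan set, and (14) gives $L_\alpha\ge c_\alpha\Gamma^{-2}M^{1-1/\alpha}$. ∎
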